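\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dH}{d_{\mathrm{Hilb}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Two-Sample Convergence Rate\\ of the Sinkhorn Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

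\begin{document}
\maketitle

\begin{abstract}
The Sinkhorn bridge estimates the Schr\"odinger bridge between two distributions from $m$ source samples and $n$ target samples. For a target with a regular density on a connected manifold, \citet{MYN} showed that its mean squared total variation error is $\mathcal O(1/m+1/n)$, with a constant that is polynomial in the inverse regularization $1/\eps$. Their proof establishes uniform convergence of the Schr\"odinger potentials, which requires a spectral gap for random geometric graphs and a chaining argument. We give a short, self-contained proof that does not estimate the potentials at all. The difference between the empirical and population coupling densities crosses every level set of the potential error in one direction, so the marginal constraints control it directly in $L^1$. The resulting bound implies theirs. It depends on the target only through covering numbers, does not involve the ambient dimension, and has a smaller power of $1/\eps$. A classical contraction argument then gives the rate $\mathcal O(1/m+1/n+r^{4k})$, $r\in(0,1)$, after $k$ Sinkhorn iterations.
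\end{abstract}

\section{Introduction}

Among all processes with initial law $\mu$ and terminal law $\nu$, the Schr\"odinger bridge is the one closest to Brownian motion in relative entropy. It is used in generative modeling \citep{DeBortoli} and trajectory inference \citep{Lavenant}, where $\mu$ and $\nu$ are observed only through samples.

The joint law of its endpoints solves an entropic optimal transport (EOT) problem, whose empirical version can be computed by the Sinkhorn algorithm \citep{Cuturi}. The \emph{Sinkhorn bridge} of \citet{PNW} is the diffusion whose drift is built from the resulting potential. \citet{MYN} proved that it converges at the parametric rate in both sample sizes. This paper gives a simpler proof of their theorem.

\subsection{Contributions}

\paragraph{Statistical guarantee from covering numbers.}
Let $\mu$ and $\nu$ be supported in a ball of radius $R$, and let $N$ be the number of sets of diameter at most $\eps/(2R)$ needed to cover $\supp(\nu)$. Let $p$ and $q$ be the densities of the population and empirical EOT couplings. With no further assumption, we show (Proposition~\ref{prop:static}) that
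\[
\bE\,\|q-p\|_{L^1(\mu\otimes\nu_n)}^2\lesssim N^5\Big(\frac1m+\frac1n\Big).
\]
The true and estimated processes are mixtures of Brownian bridges with weights $p$ and $q$. Hence this estimate and one variance computation give a bound on path space (Theorem~\ref{thm:stat}). The main theorem of \citet{MYN} follows, with its full dependence on the parameters (Corollary~\ref{cor:MYN}).

\paragraph{A proof without a spectral gap.}
The densities are related by $q(x,y)=p(x,y)v(y)/u(x)$, where $u$ and $v$ are the exponentiated errors of the potentials. The earlier proof shows that $u$ and $v$ are nearly constant, and this is the step that needs the geometry of $\nu$. We use only the form of the relation, in two ways.
\begin{enumerate}
\item The sign of $q-p$ is the sign of $v(y)-u(x)$. Testing the marginal constraints against $\one\{v>t\}$ and $\one\{u>t\}$ therefore produces no cancellation. This bounds $q-p$ at the sample points (Lemma~\ref{lem:cut}).
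\item The ratio $q(x,y)/q(x,y')$ is a constant multiple of $p(x,y)/p(x,y')$. If we compare target points two at a time, passing from $\mu_m$ to $\mu$ therefore requires uniformity in a single real parameter (Lemma~\ref{lem:transfer}).
\end{enumerate}
We take from the literature only the Schr\"odinger system, Doob's $h$-transform, the symmetrization inequality and Doob's maximal inequality. No statistical or stability estimate for EOT is quoted.

\subsection{Related Work}

\paragraph{Schr\"odinger bridge problem.}
See \citet{Leonard} for background. \citet{PNW} analyzed the Sinkhorn bridge when $\mu$ is known. The two-sample proof of \citet{MYN} starts from an $L^2$ bound on the potentials \citep[Lemma~27]{Stromme}, which rests on the spectral gap of a random geometric graph on $\supp(\nu)$. It upgrades that bound to the supremum norm by chaining, passes to the drifts, and controls a remaining term by \citet[Proposition~4.3]{PNW}. From these works we keep the mixture representation, and the idea of comparing both processes with one that combines the population potential with the target sample. Our variance computation is the $\chi^2$ calculation used for smoothed empirical measures by \citet{Goldfeld}.

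\paragraph{Entropic optimal transport.}
\citet{RS} obtained parametric rates with constants exponential in $1/\eps$. We follow them in measuring the noise by how far $p$ is from satisfying the empirical marginal constraints. The bounds on the densities in terms of covering numbers (Lemma~\ref{lem:density}) are due to \citet{Stromme}. His Theorem~8 is the closest predecessor of Proposition~\ref{prop:static}: for $m=n$ and without geometric assumptions, it bounds the $L^1(\mu_n\otimes\nu_n)$ error at the rate $n^{-1/4}$, where we obtain $n^{-1/2}$.

More recent fast rates require additional structure. \citet{GNS} use a graph Poincar\'e inequality for regular densities on convex sets, and \citet{GM} treat a finitely supported marginal. \citet{Belomestny} bounds the potentials uniformly, with constants that are exponential in $1/\eps$ in general and polynomial under a stability hypothesis. For general marginals on $[0,1]^d$, $d>4$, and $\eps$ a small multiple of $1/\log n$, \citet{LOW} show that the minimax squared Hellinger risk for $p$ is $n^{-1/2}$ up to logarithms. This is a reason to work in $L^1$ throughout and to avoid relative entropy.

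\paragraph{Matrix scaling.}
Scaling problems can be read as problems about flows induced by vertex potentials \citep[Section~4.4]{CMTV}. For a finite matrix, the difference of two scalings is an acyclic flow, and path decomposition \citep{FF} bounds its total size by the number of vertices times the total imbalance. Lemma~\ref{lem:cut} is a version of this elementary fact in which a covering number replaces the number of vertices. Our treatment of the Sinkhorn iterates is not new. Like that of \citet{MYN}, it is the Hilbert metric argument of \citet{Birkhoff} and \citet{FL}, here in the hyperbolic form of \citet{CF}.

\subsection{Notations}
We write $\rho(h)=\int h\dd\rho$, $\exp_\eps(h)=\exp(h/\eps)$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_\pm=(\pm a)\vee0$. The Euclidean norm is $|\cdot|$, and $c(x,y)=\frac12|x-y|^2$. The total variation norm of a signed measure is $\|\cdot\|$. For probability measures, $\TV(P,Q)=\frac12\|P-Q\|$ and $\chi^2(P\,|\,Q)=\int(\mathrm dP/\mathrm dQ)^2\dd Q-1$. This divergence is convex in $Q$ and is at least $\|P-Q\|^2$.

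Let $S=\supp(\nu)$, and let $\cN(s)$ be the least number of cells in a Borel partition of $S$ into sets of diameter at most $s$. The symbol $\lesssim$ hides a numerical constant, and subscripts list any quantities on which the constant may depend.

\section{Preliminaries}

Let $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\mu_m$ and $\nu_n$. Fix $\eps>0$ and $\tau\in[0,1)$. The following assumption is in force throughout.

\begin{assumption}\label{ass:ball}
Both $\mu$ and $\nu$ are concentrated on the closed ball $B(0,R)\subset\bR^d$.
\end{assumption}

\subsection{Entropic Optimal Transport}
The EOT coupling minimizes $\pi(c)+\eps H(\pi\,\|\,\mu\otimes\nu)$ over couplings $\pi$ of $\mu$ and $\nu$, where $H$ is relative entropy. Its density with respect to $\mu\otimes\nu$ is $\exp_\eps(f(x)+g(y)-c(x,y))$, where the potentials solve the Schr\"odinger system
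\begin{equation}\label{eq:system}
f(x)=-\eps\log\nu\big(\exp_\eps(g-c(x,\cdot))\big),\qquad
g(y)=-\eps\log\mu\big(\exp_\eps(f-c(\cdot,y))\big);
\end{equation}
see \citet{Nutz}. These formulas define $f$ and $g$ at every point. Let $(f^*_{\infty,\infty},g^*_{\infty,\infty})$ and $p$ be the potentials and the density for $(\mu,\nu)$, and let $(f^*_{m,n},g^*_{m,n})$ and $q$ be those for $(\mu_m,\nu_n)$. For all $x$ and $y$,
\begin{equation}\label{eq:marginals}
\nu(p(x,\cdot))=\mu(p(\cdot,y))=1,\qquad \nu_n(q(x,\cdot))=\mu_m(q(\cdot,y))=1,
\end{equation}
and
\begin{equation}\label{eq:scaling}
q(x,y)=p(x,y)\,\frac{v(y)}{u(x)},\qquad
u=\exp_\eps(f^*_{\infty,\infty}-f^*_{m,n}),\quad v=\exp_\eps(g^*_{m,n}-g^*_{\infty,\infty}).
\end{equation}
The additive normalization of the potentials plays no role below.

\subsection{Schr\"odinger Bridge}
Given a probability measure $\rho$ on $S$ and a bounded function $g$, consider
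\begin{equation}\label{eq:sde}
\mathrm d\omega_t=b(\omega_t,t)\dd t+\sqrt\eps\dd B_t,\qquad
b(z,t)=\frac1{1-t}\left(-z+\frac{\int y\,\exp_\eps\big(g(y)-\frac{c(z,y)}{1-t}\big)\dd\rho(y)}{\int\exp_\eps\big(g(y)-\frac{c(z,y)}{1-t}\big)\dd\rho(y)}\right).
\end{equation}
The Schr\"odinger bridge $P^*_{\infty,\infty}$ is the law of the solution for $(g,\rho)=(g^*_{\infty,\infty},\nu)$ and $\omega_0\sim\mu$. A superscript $[0,\tau]$ denotes restriction to that time interval.

Let $W_{x,y}$ be the law on $[0,\tau]$ of the Brownian bridge with volatility $\eps$ from $x$ at time $0$ to $y$ at time $1$. The solution of \eqref{eq:sde} started at $x$ has, on $[0,\tau]$, the law
\begin{equation}\label{eq:mixture}
\frac{\int W_{x,y}\,\exp_\eps(g(y)-c(x,y))\dd\rho(y)}{\int\exp_\eps(g(y)-c(x,y))\dd\rho(y)}.
\end{equation}
This is Doob's $h$-transform; see also \citet[Proposition~3.1]{PNW}. Indeed, $b=\eps\nabla\log h_t$ for the space-time harmonic function $h_t(z)=(1-t)^{-d/2}\int\exp_\eps(g(y)-\frac{c(z,y)}{1-t})\dd\rho(y)$, so the law has density $h_\tau(\omega_\tau)/h_0(x)$ with respect to that of $x+\sqrt\eps B$. The case $\rho=\delta_y$ is $W_{x,y}$, and $h_\tau$ is linear in $\rho$.

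\subsection{Sinkhorn Algorithm}
The algorithm starts from $g^{(0)}_{m,n}=0$ and applies the two equations in \eqref{eq:system} alternately, with $(\mu_m,\nu_n)$ in place of $(\mu,\nu)$. The first maps $g^{(k)}_{m,n}$ to $f^{(k+1)}_{m,n}$, and the second maps $f^{(k+1)}_{m,n}$ to $g^{(k+1)}_{m,n}$. Its progress is measured by the Hilbert metric on positive vectors, $\dH(a,b)=\log\max_{i,j}\frac{a_ib_j}{a_jb_i}$.

\section{Main Results}

\subsection{Sinkhorn Bridge and the Known Two-Sample Rate}
The Sinkhorn bridge $P^k_{m,n}$ is the law of \eqref{eq:sde} for $(g,\rho)=(g^{(k)}_{m,n},\nu_n)$, and $P^*_{m,n}$ is the law for $(g^*_{m,n},\nu_n)$. In both cases $\omega_0$ is a fresh draw from $\mu$. \citet{MYN} work under one more hypothesis.

\begin{assumption}\label{ass:manifold}
The set $S$ is a compact connected smooth submanifold of $\bR^d$ without boundary, of dimension $d_\nu\ge3$, on which $\nu$ has a positive Lipschitz density.
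\end{assumption}

Their Theorem~1 states that
\begin{equation}\label{eq:MYN}
\bE\big[\TV^2(P^{*,[0,\tau]}_{\infty,\infty},P^{*,[0,\tau]}_{m,n})\big]\lesssim_\nu
\frac{R^2}{n(1-\tau)^{d_\nu+2}\eps^{d_\nu}}
+\frac{\tau}{1-\tau}\Big(\eps^2+\frac{dR^8}{\eps^2}\Big)\Big(\frac R\eps\Big)^{9d_\nu+4}\Big(\frac1m+\frac1n\Big).
\end{equation}
Their proof takes $\eps/R$ to be sufficiently small (see their Lemma~7). We allow $\eps\le c_0R$ for an arbitrary fixed $c_0$. Remark~\ref{rem:large} shows that some such condition is necessary for \eqref{eq:MYN}.

\subsection{Convergence Rates of Sinkhorn Bridge}
Set
\[
N=\cN\Big(\frac{\eps}{2R}\Big),\qquad N_\tau=\cN\big(\sqrt{\eps(1-\tau)}\big),\qquad
\kappa=1\wedge\frac{\tau R^2}{(1-\tau)\eps}.
\]

\begin{theorem}[Statistical convergence rate]\label{thm:stat}
Under Assumption~\ref{ass:ball}, for all $\eps>0$, $\tau\in[0,1)$ and $m,n\ge1$,
\[
\bE\big[\TV^2(P^{*,[0,\tau]}_{\infty,\infty},P^{*,[0,\tau]}_{m,n})\big]\lesssim
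\kappa\left[\frac{N_\tau}{n}+N^5\Big(\frac1m+\frac1n\Big)\right].
\]
\end{theorem}

The main step is the following estimate for the static problem.

\begin{proposition}\label{prop:static}
Under Assumption~\ref{ass:ball}, $\ \bE\,\|q-p\|^2_{L^1(\mu\otimes\nu_n)}\lesssim N^5(1/m+1/n)$.
\end{proposition}

Inserting the covering numbers of a manifold into Theorem~\ref{thm:stat} gives the earlier theorem.

\begin{corollary}\label{cor:MYN}
Let Assumptions~\ref{ass:ball} and~\ref{ass:manifold} hold, and let $\eps\le c_0R$. For every $a\ge d_\nu/2$,
\begin{equation}\label{eq:manifold}
\bE\big[\TV^2(P^{*,[0,\tau]}_{\infty,\infty},P^{*,[0,\tau]}_{m,n})\big]\lesssim_{S,c_0}
\frac1{n(1-\tau)^{a}\eps^{a}}+\frac{\tau}{1-\tau}\,R\Big(\frac R\eps\Big)^{5d_\nu+1}\Big(\frac1m+\frac1n\Big).
\end{equation}
In particular, \eqref{eq:MYN} holds with a constant that depends only on $S$ and $c_0$.
\end{corollary}

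Three features of these bounds are worth noting. (1)~Assumption~\ref{ass:manifold} serves only to count cells. Connectedness and the density of $\nu$ are not used. (2)~The factor $d$ has disappeared, which answers a question raised in the conclusion of \citet{MYN}. (3)~If $\nu$ is supported on $J$ points, the error is $\lesssim J^5(1/m+1/n)$, uniformly in $\mu$, $\eps$ and $\tau$.

\begin{remark}\label{rem:large}
Theorem~\ref{thm:stat} holds for every $\eps$, but \eqref{eq:MYN} cannot hold with a fixed constant as $\eps\to\infty$. Take $m=n=1$ and $\tau=\frac12$. The estimator is then $Q^{Y_1}$, where $Q^y=\int W_{x,y}\dd\mu(x)$. Under $Q^y$, the vector $2\omega_{1/2}-\omega_0$ is normal with mean $y$ and covariance $\eps I$. Hence $\TV(Q^y,Q^{y'})\gtrsim|y-y'|/\sqrt\eps$ for $y,y'\in S$ and $\eps\ge R^2$. By the triangle inequality for two independent copies of $Y_1$, the left side of \eqref{eq:MYN} is $\gtrsim_\nu1/\eps$. The right side is $\mathcal O(\eps^{-3})$.
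\end{remark}

For completeness we also bound the error from stopping the algorithm after $k$ iterations.

\begin{theorem}[Algorithmic convergence rate]\label{thm:alg}
Let Assumption~\ref{ass:ball} hold and put $r=\tanh(R^2/\eps)$. For every sample and every $k\ge0$,
\[
\TV^2(P^{*,[0,\tau]}_{m,n},P^{k,[0,\tau]}_{m,n})\lesssim\kappa\,r^{4k+2}.
\]
In particular, the left side is $\lesssim_S\frac{\tau}{1-\tau}\frac{R^6}{\eps^2}r^{4k}$, which is the bound of \citet[Theorem~2]{MYN}.
\end{theorem}

By the triangle inequality, $\bE[\TV^2(P^{*,[0,\tau]}_{\infty,\infty},P^{k,[0,\tau]}_{m,n})]=\mathcal O(1/m+1/n+r^{4k})$ for all compactly supported $\mu$ and $\nu$. The proofs are in the Appendix.

\section{Conclusion and Discussion}
The two-sample rate of the Sinkhorn bridge follows from the scaling relation \eqref{eq:scaling} and the fact that the densities vary by a bounded factor at scale $\eps/R$. Total variation responds only to the mass that is moved, and this mass can be bounded without knowing that the potentials are close. For the same reason, our argument gives no uniform rate for the potentials or the drift, which the proof of \citet{MYN} does provide under Assumption~\ref{ass:manifold}. We do not claim that the power $N^5$ is optimal. One factor $N$ is a variance, and Lemmas~\ref{lem:cut} and~\ref{lem:transfer} each contribute $N^2$.

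\appendix
\part*{\Large Appendix}

\section{Omitted Proofs}

Fix a partition of $S$ into $N$ cells of diameter at most $\eps/(2R)$. Let $C(y)$ be the cell containing $y$, and let $w(y)=\nu_n(C(y))$. Each occupied cell contributes $1$ to $\nu_n(1/w)$, so
\begin{equation}\label{eq:count}
\nu_n(1/w)\le N.
\end{equation}
Lemma~\ref{lem:density} gives, for $x\in B(0,R)$ and $y,y'\in S$ with $|y-y'|\le\eps/(2R)$,
\begin{equation}\label{eq:density}
p(x,y)\le e\,p(x,y'),\qquad w(y)\,q(x,y)\le e,\qquad (\mu\otimes\nu)(p^2)\le eN.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
By \eqref{eq:mixture}, the two laws are $\int P_x\dd\mu(x)$ and $\int Q_x\dd\mu(x)$, where
\[
P_x=\int W_{x,y}\,p(x,y)\dd\nu(y),\qquad Q_x=\int W_{x,y}\,q(x,y)\dd\nu_n(y).
\]
Since $\nu_n(q(x,\cdot))=1$,
\[
Q_x-P_x=\int(W_{x,y}-P_x)\,(q-p)(x,y)\dd\nu_n(y)+T_x,\qquad
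T_x=\frac1n\sum_{j=1}^np(x,Y_j)\,(W_{x,Y_j}-P_x).
\]
The summands of $T_x$ are independent and centered, so
\[
\bE\|T_x\|^2\le\bE\int\Big(\frac{\mathrm dT_x}{\mathrm dP_x}\Big)^2\dd P_x
=\frac1n\int p(x,y)^2\,\chi^2(W_{x,y}\,|\,P_x)\dd\nu(y).
\]
Lemma~\ref{lem:bridge} below now gives
\[
\bE\Big(\int\|Q_x-P_x\|\dd\mu(x)\Big)^2\lesssim\kappa\,\bE\|q-p\|^2_{L^1(\mu\otimes\nu_n)}+\kappa\,\frac{N\vee N_\tau}{n},
\]
and Proposition~\ref{prop:static} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:bridge}
We have $\|W_{x,y}-P_x\|^2\lesssim\kappa$ for all $x\in B(0,R)$ and $y\in S$, and
\[
\iint p(x,y)^2\,\chi^2(W_{x,y}\,|\,P_x)\dd\mu(x)\dd\nu(y)\lesssim\kappa\,(N\vee N_\tau).
\]
\end{lemma}

\begin{proof}
Put $\theta=\tau/(\eps(1-\tau))$. The density $\mathrm dW_{x,y}/\mathrm dW_{x,y'}$ is a function of $\omega_\tau$. Under $W_{x,y}$, this vector is normal with mean $(1-\tau)x+\tau y$ and covariance $\eps\tau(1-\tau)I$. Hence $1+\chi^2(W_{x,y}\,|\,W_{x,y'})=e^{\theta|y-y'|^2}$. By convexity,
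\begin{equation}\label{eq:chi}
1+\chi^2(W_{x,y}\,|\,\overline W)\le e^{\theta s^2}
\quad\text{for every mixture $\overline W$ of laws $W_{x,y'}$ with $|y'-y|\le s$.}
\end{equation}
If $\theta R^2\le1$, take $\overline W=P_x$ and $s=2R$. Then $\chi^2(W_{x,y}\,|\,P_x)\le e^{4\kappa}-1\lesssim\kappa$, and both claims follow, the second by \eqref{eq:density}.

Otherwise $\kappa=1$ and the first claim is trivial. Partition $S$ into $N\vee N_\tau$ cells $C'(y)$ of diameter at most $s=\frac{\eps}{2R}\wedge\sqrt{\eps(1-\tau)}$, and ignore the $\nu$-null cells. Let $\overline W$ be the $\nu$-average of $W_{x,y'}$ over $y'\in C'(y)$. By \eqref{eq:density}, $P_x\ge e^{-1}p(x,y)\,\nu(C'(y))\,\overline W$. Since $\theta s^2\le1$, \eqref{eq:chi} yields
\[
p(x,y)^2\,\chi^2(W_{x,y}\,|\,P_x)\le\frac{e^2\,p(x,y)}{\nu(C'(y))}.
\]
Integrating first in $x$ and then in $y$ gives at most $e^2(N\vee N_\tau)$.
\end{proof}

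\subsection{Proof of Proposition~\ref{prop:static}}

Define the error at $x$ and the residuals of $p$ in the empirical marginal constraints:
\[
\cE(x)=\int|q-p|(x,y)\dd\nu_n(y),\qquad U(y)=\mu_m(p(\cdot,y))-1,\qquad V(x)=\nu_n(p(x,\cdot))-1.
\]
Let $\delta=\nu_n(|U|)+\mu_m(|V|)$. We must bound $\bE\,\mu(\cE)^2$.

\begin{proof}[Proof of Proposition~\ref{prop:static}]
By \eqref{eq:marginals}, $U(y)$ and $V(x)$ are centered averages of i.i.d.\ variables. The two samples are independent, so \eqref{eq:density} gives
\[
\bE\,\nu_n(U^2)\le\frac{eN}m,\qquad \bE\,\mu_m(V^2)=\bE\,\mu(V^2)\le\frac{eN}n,\qquad
\text{and thus}\quad\bE\,\delta^2\lesssim N\Big(\frac1m+\frac1n\Big).
\]
Lemmas~\ref{lem:cut} and~\ref{lem:transfer} below show that $\mu(\cE)\lesssim\mu(|V|)+N^2\delta+\zeta$, where $\bE\,\zeta^2\lesssim N^3/m$. Square this and take expectations.
\end{proof}

\begin{lemma}[Error on the sample]\label{lem:cut}
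For every sample, $\mu_m(\cE)\le(1+2eN)\,\delta$.
\end{lemma}

\begin{proof}
Fix $y\in\supp(\nu_n)$. Put $t=v(y)$ and $A_\pm=\int(q-p)_\pm(x,y)\dd\mu_m(x)$, and define
\[
D(x,y')=\big(\one\{v(y')>t\}-\one\{u(x)>t\}\big)\,(q-p)(x,y').
\]
The marginal constraints \eqref{eq:marginals} give
\[
\iint D\dd\mu_m\dd\nu_n=-\nu_n\big(U\,\one\{v>t\}\big)+\mu_m\big(V\,\one\{u>t\}\big)\le\delta.
\]
On the other hand, $(q-p)(x,y')=p(x,y')\,(v(y')/u(x)-1)$ by \eqref{eq:scaling}, so
\[
D(x,y')\ge
\begin{cases}
p(x,y')\,\big(t/u(x)-1\big)_+&\text{if }v(y')>t,\\[2pt]
p(x,y')\,\big(t/u(x)-1\big)_-&\text{if }v(y')\le t.
\end{cases}
\]
In particular $D\ge0$. For $y'\in C(y)$ we have $p(x,y')\ge p(x,y)/e$, so $\mu_m(D(\cdot,y'))$ is at least $A_+/e$ in the first case and at least $A_-/e$ in the second. Integrating over $y'\in C(y)$ alone gives $w(y)\,(A_+\wedge A_-)\le e\delta$. Since $A_+-A_-=-U(y)$,
\[
\int|q-p|(x,y)\dd\mu_m(x)=|A_+-A_-|+2(A_+\wedge A_-)\le|U(y)|+\frac{2e\delta}{w(y)}.
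\]
Integrate against $\nu_n$ and use \eqref{eq:count}.
\end{proof}

\begin{lemma}[Error at a fresh starting point]\label{lem:transfer}
There is a random variable $\zeta\ge0$ with $\bE\,\zeta^2\le16eN^3/m$ such that
\[
\mu(\cE)\le\mu(|V|)+4eN\,\mu_m(\cE)+2e\,\zeta.
\]
\end{lemma}

\begin{proof}
For $y,y'\in\supp(\nu_n)$, write $p,q,v,w$ for the values at $(x,y)$ and $p',q',v',w'$ for the values at $(x,y')$. Double integrals are against $\mathrm d\nu_n(y)\dd\nu_n(y')$. Define
\begin{equation}\label{eq:G}
G=\frac{(qp'-q'p)_+}{wq\vee w'q'}
=\frac1w\Big(1-\frac{v'}v\Big)_+\Big(p'\wedge\frac{wv}{w'v'}\,p\Big),
\qquad \Gamma(x)=\iint G.
\end{equation}
The two expressions for $G$ agree because $q'p=qp'\,v'/v$ by \eqref{eq:scaling}. The first shows that $\Gamma$ is comparable to $\cE$, and the second shows that $\mu(\Gamma)$ is close to $\mu_m(\Gamma)$.

\emph{Comparison.} We have $\int(qp'-q'p)\dd\nu_n(y)=p'-q'-q'V(x)$. Antisymmetry in $(y,y')$ and the bound $wq\vee w'q'\le e$ therefore give
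\begin{equation}\label{eq:upper}
\cE(x)\le|V(x)|+\iint|qp'-q'p|\le|V(x)|+2e\,\Gamma(x).
\end{equation}
Conversely, $qp'-q'p=q(p'-q')+q'(q-p)$, so $G\le|q'-p'|/w+|q-p|/w'$. By \eqref{eq:count},
\begin{equation}\label{eq:lower}
\Gamma(x)\le2N\,\cE(x).
\end{equation}

\emph{Concentration.} In the second expression for $G$, only $p$ and $p'$ depend on $x$. Hence
\[
\mu(\Gamma)-\mu_m(\Gamma)\le\zeta:=\iint\frac{Z(y,y')}{w(y)},\qquad
Z(y,y')=\sup_{\lambda>0}\big|(\mu-\mu_m)\big(p(\cdot,y')\wedge\lambda p(\cdot,y)\big)\big|.
\]
Together with \eqref{eq:upper} and \eqref{eq:lower}, this is the stated inequality. By Cauchy--Schwarz and \eqref{eq:count}, $\zeta^2\le N\iint Z^2/w$. Conditionally on the target sample, $w$ is fixed and $Z(y,y')^2$ has mean at most $16\,\mu(p(\cdot,y')^2)/m$ by Lemma~\ref{lem:maximal}. Using \eqref{eq:count} again and then \eqref{eq:density}, we get $\bE\,\zeta^2\le16N^2(\mu\otimes\nu)(p^2)/m\le16eN^3/m$.
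\end{proof}

\subsection{Proof of Corollary~\ref{cor:MYN}}

\begin{proof}
A compact $d_\nu$-dimensional manifold is a finite union of Lipschitz images of $[0,1]^{d_\nu}$, so $\cN(s)\lesssim_S1+s^{-d_\nu}$. Thus $N\lesssim_{S,c_0}(R/\eps)^{d_\nu}$, and $N_\tau\lesssim_S1+(\eps(1-\tau))^{-a}$ for every $a\ge d_\nu/2$. In Theorem~\ref{thm:stat}, absorb the summand $1$ into $N^5$. Bounding $\kappa$ by $1$ in the first term and by $\tau R^2/((1-\tau)\eps)$ in the second gives \eqref{eq:manifold}.

For \eqref{eq:MYN}, take $a=d_\nu$. Since $R\ge\frac12\diam S>0$ and $R/\eps\ge1/c_0$,
\[
1\lesssim_S\frac{R^2}{(1-\tau)^2},\qquad R\lesssim_SR^4\le\eps^2+\frac{dR^8}{\eps^2},\qquad
\Big(\frac R\eps\Big)^{5d_\nu+1}\lesssim_{S,c_0}\Big(\frac R\eps\Big)^{9d_\nu+4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Let $\Delta_k$ be the Hilbert distance between $\exp_\eps(g^{(k)}_{m,n})$ and $\exp_\eps(g^*_{m,n})$, viewed as vectors indexed by the target sample. On exponentiated potentials, each half-step of the algorithm multiplies by $K_{ij}=\exp_\eps(-c(X_i,Y_j))$ or by its transpose, and then rescales and inverts the entries. Rescaling and inversion preserve $\dH$. Moreover,
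\[
\frac{K_{ij}K_{i'j'}}{K_{ij'}K_{i'j}}=\exp_\eps\big(\langle X_i-X_{i'},Y_j-Y_{j'}\rangle\big)\le e^{4R^2/\eps}.
\]
The optimal potentials are a fixed point, so Lemma~\ref{lem:contraction} with $l=e^{2R^2/\eps}$ gives $\tanh(\Delta_k/4)\le r^{2k}\tanh(\Delta_0/4)$. As $0\le c\le2R^2$, the Schr\"odinger system gives $\Delta_0\le2R^2/\eps$. Hence $\tanh(\Delta_k/4)\le r^{2k+1}$.

By \eqref{eq:mixture}, the $k$-th estimator started at $x$ has law $Q^k_x=\int W_{x,y}\,q_k(x,y)\dd\nu_n(y)$, where $q_k(x,\cdot)$ is the $\nu_n$-probability density proportional to $\exp_\eps(g^{(k)}_{m,n}-c(x,\cdot))$. We have $q_k\ge e^{-\Delta_k}q$, so
\[
\int|q_k-q|(x,y)\dd\nu_n(y)\le2(1-e^{-\Delta_k})\le8\tanh(\Delta_k/4)\le8r^{2k+1}.
\]
Since $Q^k_x-Q_x=\int(W_{x,y}-P_x)(q_k-q)(x,y)\dd\nu_n(y)$, Lemma~\ref{lem:bridge} gives $\|Q^k_x-Q_x\|^2\lesssim\kappa r^{4k+2}$ for every $x\in B(0,R)$. This proves the first claim. For the second, $r^2\le R^2/\eps$ gives $\kappa r^2\le\frac{\tau}{1-\tau}\frac{R^4}{\eps^2}$. Finally, $R^4\lesssim_SR^6$ unless $S$ is a single point, in which case the two laws coincide.
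\end{proof}

\section{Technical Lemmas}

The three lemmas of this section are known. We prove them to keep the paper self-contained.

\subsection{Lemmas used for Theorem~\ref{thm:stat}}

\begin{lemma}[cf.\ \citealp{Stromme}]\label{lem:density}
The inequalities \eqref{eq:density} hold.
\end{lemma}

\begin{proof}
With $f=f^*_{\infty,\infty}$, the identity $\mu(p(\cdot,y))=1$ reads
\[
\frac1{p(x,y)}=\int\exp_\eps\big(f(x')-f(x)+c(x,y)-c(x',y)\big)\dd\mu(x').
\]
The function $y\mapsto c(x,y)-c(x',y)$ is affine, and its gradient $x'-x$ has norm at most $2R$. So $p(x,y)\le e\,p(x,y')$ whenever $|y-y'|\le\eps/(2R)$. The same argument with $\mu_m$ applies to $q$. Integrating over $y'\in C(y)$ and using \eqref{eq:marginals} gives $\nu(C(y))\,p(x,y)\le e$ and $w(y)\,q(x,y)\le e$. Finally, $(\mu\otimes\nu)(p^2)\le\int e/\nu(C(y))\dd\nu(y)\le eN$.
\end{proof}

\begin{lemma}\label{lem:maximal}
For fixed positive measurable functions $a,b$ with $a\in L^2(\mu)$,
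\[
\bE\sup_{\lambda>0}\big|(\mu-\mu_m)(a\wedge\lambda b)\big|^2\le\frac{16\,\mu(a^2)}m.
\]
\end{lemma}

\begin{proof}
Let $h_t=a\,\one\{b/a>t\}$. Since $a\wedge\lambda b=\int_0^1h_{s/\lambda}\dd s$, it suffices to bound $\bE\sup_t|(\mu-\mu_m)(h_t)|^2$. By symmetrization \citep[Lemma~2.3.1]{vdVW}, this is at most $4m^{-2}\,\bE\sup_t|\sum_i\sigma_ih_t(X_i)|^2$, where the $\sigma_i$ are independent random signs. Condition on the $X_i$ and list them in decreasing order of $b/a$. Each sum is then a partial sum of $\sum_i\sigma_ia(X_i)$. Doob's $L^2$ inequality bounds the mean square of the largest one in absolute value by $4\sum_ia(X_i)^2$, whose expectation is $4m\,\mu(a^2)$.
\end{proof}

\subsection{Lemma used for Theorem~\ref{thm:alg}}

\begin{lemma}[cf.\ \citealp{Birkhoff,CF}]\label{lem:contraction}
Let $l\ge1$, and let $K$ be a matrix with positive entries such that $K_{ij}K_{i'j'}\le l^2K_{ij'}K_{i'j}$ for all indices. For positive vectors $a$ and $b$,
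\[
\tanh\frac{\dH(Ka,Kb)}4\le\frac{l-1}{l+1}\,\tanh\frac{\dH(a,b)}4.
\]
\end{lemma}

\begin{proof}
Let $s=e^{\dH(a,b)/2}$, and rescale $a$ so that $z_j=a_j/b_j\in[1,s^2]$. Fix rows $i$ and $i'$, and let $\alpha$ and $\alpha'$ be the probability vectors proportional to $(K_{ij}b_j)_j$ and $(K_{i'j}b_j)_j$. Then $(Ka)_i/(Kb)_i=\alpha(z)$ and $(Ka)_{i'}/(Kb)_{i'}=\alpha'(z)$.

The ratio $\alpha(z)/\alpha'(z)$ is monotone in each coordinate of $z$, so it is largest at some $z=1+(s^2-1)\one_J$. It equals $1$ if $J$ or $J^c$ is empty. Otherwise put $t=\alpha'(J)/\alpha'(J^c)$. The hypothesis gives $\alpha(J)/\alpha(J^c)\le l^2t$, so
\[
\frac{\alpha(z)}{\alpha'(z)}\le\frac{(1+s^2l^2t)(1+t)}{(1+l^2t)(1+s^2t)}
=1+\frac{(s^2-1)(l^2-1)}{t^{-1}+s^2l^2t+s^2+l^2}\le\Big(\frac{1+sl}{s+l}\Big)^2,
\]
where we used $t^{-1}+s^2l^2t\ge2sl$. Thus $e^{\dH(Ka,Kb)/2}\le L:=\frac{1+sl}{s+l}$, and
\[
\tanh\frac{\dH(Ka,Kb)}4\le\frac{L-1}{L+1}=\frac{l-1}{l+1}\cdot\frac{s-1}{s+1}.\qedhere
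\]
\end{proof}

\end{document}
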